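\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\softmax}{softmax}

\title{Graph-Free Guarantees for Natural Policy Gradient in Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

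\begin{document}
\maketitle

\begin{abstract}
Alfano and Rebeschini analyse decentralized Natural Policy Gradient under a spatially weighted Dobrushin condition. With the weights removed, the condition mentions no graph and only bounds the total influence on each agent. We ask whether this alone lifts the curse of dimensionality. It does not for the team optimum, but it does for coarse correlated equilibria. For $K$ agents and fixed accuracy, a version of Natural Policy Gradient learns from $O(\log K)$ episodes an equilibrium in which every agent watches a bounded number of agents, although deviations may use the entire history of the system. We need no degree bound, symmetry, coverage or approximation assumption. The factor $\log K$ is optimal, and it disappears from each agent's guarantee when the influence matrix is known. If the equilibrium is to remain $\eps$-accurate throughout an episode of length $H$, the number $m$ of agents to be watched satisfies $\log\log m=\Theta(H\log(1/\eps))$ in the worst case. Memory is essential: an agent that sees only current states may have to watch $\Omega(K)$ others.
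\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning (MARL), many decision makers act on a common system whose dynamics they do not know. When each of $K$ agents has its own state, the global state takes exponentially many values. A central problem is to find conditions under which an agent can learn to act well while looking at only a small part of it.

Two such conditions have been studied extensively. In \emph{networked} models the agents interact along a sparse graph, and value functions are truncated to a ball around each agent \citep{Qu19,Lin21,Zhang23}. In \emph{mean-field} models the agents are interchangeable, or nearly so, and the state is summarized by an empirical distribution \citep{Yardim24,Anand26}.

\citet{AR21} study Natural Policy Gradient (NPG) in a networked model with two features that motivate this paper. First, the transition of an agent may depend on \emph{all} agents. The only requirement is a bound on $\sum_j e^{\beta d(k,j)}C_{kj}$, where $C_{kj}$ is the influence of agent $j$ on agent $k$ and $d$ is the graph distance. They allow $\beta=0$. In that case the graph drops out of the assumption, but their localization error no longer decays. Second, in their algorithm each agent fits and follows its \emph{own} advantage function. Such an update seeks an equilibrium, and its relation to the team optimum rests on a bias term that is assumed to be small.

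We ask what this kind of learning can guarantee at $\beta=0$, with nothing assumed about the bias. The resulting class of models contains all networks of bounded degree and all Lipschitz mean-field dynamics. It also contains systems with hubs that affect everyone, and systems in which an agent responds to an arbitrary Lipschitz function of the whole population. These functions have metric entropy exponential in $K$, so estimating the model is out of reach.

We show that equilibria can nevertheless be learned from $O(\log K)$ episodes, and played by agents that each watch a number of agents independent of $K$. The proof replaces spatial decay by a property of the trajectories that the agents actually generate. On these, every Q-function is close to a function of a few coordinates of the \emph{history}, because strong influences are few and weak ones concentrate. A weighted norm, which this approximation never increases, lets the property survive successive policy updates. We also prove that the number of watched agents, which is doubly exponential in the horizon, has the right order on the $\log\log$ scale for the guarantee that we obtain.

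The idea that weak influences average out is classical in the theory of large games \citep{Kalai04,Azrieli13}. Approximation by functions of few coordinates under \emph{product} measures is the subject of junta theorems \citep{Friedgut98,Austin16}. Trajectories are not product measures, and the corresponding statement for the current state alone is false.

Section \ref{sec:setting} describes the model and the approximation property. Section \ref{sec:npg} recalls the result of \citet{AR21} and identifies two obstacles at $\beta=0$. Section \ref{sec:main} contains the algorithm, the upper and lower bounds, and a comparison with earlier work. Proofs are in the Appendix.

\section{Setting}\label{sec:setting}

Agent $k\in[K]$ has a state space $\St_k$ and an action space $\A_k$, both of size at most $q$, where $q\ge2$. Its reward is $r_k(s_k,a_k)\in[0,1]$. The initial state has a product law $\mu=\prod_k\mu_k$, for instance a point mass, and the transition kernel is $P(s'|s,a)=\prod_kP_k(s'_k|s,a)$. The discount factor is $\gamma\in(0,1)$, and we write $B=1/(1-\gamma)$. An episode consists of the times $t=0,\dots,H-1$; the infinite horizon is treated by truncation in Section \ref{sec:main}. The only access to $P$ is through episodes started from $\mu$.

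The agents share a clock, which announces at each time $t$ an independent uniform signal $i_t\in[T]$. (The sampler of \citet{AR21} also uses a shared random clock, to end episodes.) The history at time $t$ is
\[
h_t=(s(0),i_0,a(0),\dots,s(t-1),i_{t-1},a(t-1),s(t)),
\]
and $x_t$ denotes $h_t$ with the signals deleted. Under a policy $\pi$, the agents draw $a_k(t)\sim\pi_k(\cdot|h_t,i_t)$ independently. The policy is \emph{$m$-sparse} if every agent $k$ has a fixed set $J_k$ of at most $m$ agents such that $\pi_k$ depends only on the signals and on the states and actions of $J_k$. We say that $k$ \emph{watches} $J_k$.

A \emph{deviation} of agent $k$ is any rule $\pi'_k(\cdot|h_t)$. It sees the whole history of all agents, including past signals, and lacks only the current signal. Define
\[
V_k^\pi(h_t)=\E\Big[\sum_{\tau=t}^{H-1}\gamma^{\tau-t}r_k(s_k(\tau),a_k(\tau))\,\Big|\,\pi,h_t\Big],\qquad
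\Gain_k(h_t)=\max_{\pi_k'}V_k^{\pi'_k,\pi_{-k}}(h_t)-V_k^\pi(h_t).
\]

\begin{definition}\label{def:eq}
A policy is an \emph{$\eps$-equilibrium} if $\E\Gain_k(h_0)\le\eps$ for all $k$. It is \emph{$(\eps,\delta)$-perfect} if every agent always gives every action probability at least $\eps^2$, and
\begin{equation}\label{eq:perfect}
\Pp\big(\Gain_k(h_t)>\eps\big)\le\delta\qquad\text{for all }t<H
\end{equation}
holds for every agent $k$.
\end{definition}

The first notion is approximate coarse correlated equilibrium. The second, in the spirit of trembling-hand perfection, asks that incentives stay small as play unfolds, including after mistakes. An $(\eps,\delta)$-perfect policy is an $(\eps+B\delta)$-equilibrium.

\subsection{Model Assumptions}

Let $C_{kj}$ be the largest total variation distance between $P_k(\cdot|s,a)$ and $P_k(\cdot|\tilde s,\tilde a)$, over pairs that differ only in the state and action of agent $j$.

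\begin{assumption}[Bounded Total Influence]\label{ass:dob}
There is a known $\rho\ge1$ such that $\sum_jC_{kj}\le\rho$ for all $k$.
\end{assumption}

This is the case $\beta=0$ of Assumption 1 in \citet{AR21}, without their requirement $\gamma\rho<1$. Their assumption implies ours for every $\beta\ge0$. The matrix $C$ may be dense, and its column sums may be of order $K$.

\subsection{Sparse Approximation}

A \emph{layered system} is a random vector $X=(X_u)$ whose coordinates take at most $q$ values each and are split into layers $1,\dots,D$. Given the earlier layers, the coordinates in a layer are independent, and $X_u$ has law $p_u(\cdot|\text{earlier layers})$. Once the signals are fixed, $x_t$ is such a system, with $2t+1$ alternating layers of states and actions.

For a function $f$, let $\osc_u(f)$ be the largest change in $f$ that can be caused by changing coordinate $u$ alone. If $f$ has an additional argument $b$, we also maximize over $b$. For a kernel, the change is measured in total variation.

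\begin{definition}
Given weights $\Lambda_u\ge1$, the \emph{influence norm} is the seminorm $\norm f=\sum_u\Lambda_u\osc_u(f)$. The weights are \emph{admissible} if $\norm{p_u}\le\Lambda_u$ for all $u$.
\end{definition}

The next result takes the place of the exponential decay property.

\begin{proposition}\label{prop:sparse}
Consider a layered system with admissible weights. Let $f(x,b)\in[0,B]$, where $b$ takes at most $q$ values, and suppose that $\norm f\le W$. For every $\zeta>0$ there is a function $g(x,b)\in[0,B]$ that depends on $b$ and on at most $(1+D^2W^2\zeta^{-2}\log q)^D$ coordinates of $x$, such that
\[
\norm g\le\norm f\qquad\text{and}\qquad\E\max_b|f(X,b)-g(X,b)|\le\zeta.
\]
\end{proposition}

The function $g$ is the mean of $f$ when the selected coordinates are \emph{set} to given values and the others are drawn from their kernels. In general it differs from the conditional mean, and this choice is what preserves the norm.

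\section{Natural Policy Gradient}\label{sec:npg}

For softmax policies, NPG adds a multiple of an estimated Q-function to the logits \citep{Politex19,Agarwal21}. In the decentralized version of \citet{AR21}, agent $k$ obtains its update from a norm-constrained regression of its own advantage on features of the ball of radius $r$ around it. Their Theorem 9 bounds the loss in the team value $\frac1K\sum_kV_k$ by four terms. These are an optimization error, a statistical error involving a coverage constant, the bias $\sqrt{\eps_{\rm bias}}/(1-\gamma)$, and a localization error of order $e^{-\beta r}$. The coverage constant and $\eps_{\rm bias}$ enter as hypotheses.

\subsection{Obstacles in the Absence of a Graph}

At $\beta=0$, a guarantee without these hypotheses has to change both the objective and the policy class. Call a sparse policy \emph{memoryless} if it uses only the signals, past and present, and the current states of the watched agents.

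\begin{proposition}\label{prop:obstacles}
Let $q=2$, $\rho=12$, $H\ge3$ and $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] An algorithm whose output attains in expectation half of the optimal team value, in every model satisfying Assumption \ref{ass:dob}, needs at least $e^{K/8}/(2H)-1$ episodes.
\item[(b)] There are an absolute constant $c_0>0$ and models satisfying Assumption \ref{ass:dob}, with $K$ arbitrarily large, in which no memoryless $c_0K$-sparse policy is a $(\gamma^2/3)$-equilibrium.
\end{enumerate}
\end{proposition}

In (b), a bit that was visible at one agent is spread over the population by a linear code and then erased. The global state still reveals it, but no small set of coordinates does.

\section{Sparse NPG}\label{sec:main}

The clock will choose, at each time step, which NPG iterate the agents play. A fresh choice is needed at every step, because a deviating agent can recognize an iterate once it has been played; compare \citet{Foster23}. We therefore run one copy of NPG after each sequence of past signals.

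A \emph{node} is a sequence $v=(i_0,\dots,i_t)$ with $0\le t<H$. Together with the root $\emptyset$, the nodes form a tree. Number them $n(v)=1,2,\dots$ in depth-first order, parents before children, and put $n(\emptyset)=0$. Let $n^+(v)$ be the largest number in the subtree of $v$. Along a signal sequence with prefixes $v_{-1}=\emptyset,v_0,v_1,\dots$, use the weights
\begin{equation}\label{eq:weights}
\Lambda_{s_j(t)}=\lambda^{n(v_{t-1})+1},\qquad\Lambda_{a_j(t)}=\lambda^{n(v_t)},\qquad\lambda=4\rho.
\end{equation}
For $v=(i_0,\dots,i_t)$, the critic class $\F_k^v$ consists of all functions $f(x_t,b)\in[0,B]$, $b\in\A_k$, that depend on at most $m_0$ coordinates of $x_t$ and satisfy
\begin{equation}\label{eq:class}
\norm f\le W_v:=2B\lambda^{n^+(v)}.
\end{equation}
The values of $T$, $\eta$, $m_0$ and $N$ are given in Appendix \ref{app:main}, and $\alpha=\eps^2$.

\begin{algorithm}[ht]
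\caption{Sparse NPG}\label{alg}
\textbf{Procedure} $\textsc{Solve}(w)$, for a signal sequence $w$ of length $t<H$:\\
\For{$i=1,\dots,T$}{
Put $v=(w,i)$ and, for every agent $k$,
\[
\pi_k^v(\cdot|x_t)=\alpha+(1-|\A_k|\alpha)\softmax\Big(\eta\sum_{i'<i}\widehat Q_k^{(w,i')}(x_t,\cdot)\Big).
\]
If $t<H-1$, call $\textsc{Solve}(v)$\;
Run $N$ episodes whose first $t+1$ signals are $v$ and whose later signals are uniform\;
Each agent $k$ computes $\widehat Q_k^v\in\F_k^v$ by least squares regression of its discounted return from time $t$ on $(x_t,a_k(t))$\;
}
\textbf{Run} $\textsc{Solve}(\emptyset)$ and output $\pi_k(\cdot|h_t,i_t)=\pi_k^{(i_0,\dots,i_t)}(\cdot|x_t)$.
\end{algorithm}

When the critic at $v$ is fitted, the rules at $v$, at its ancestors and at its descendants are already final. It is thus trained on exactly the distribution on which it has to be accurate.

\begin{theorem}\label{thm:main}
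Let Assumption \ref{ass:dob} hold, let $0<\eps\le1/(4qB^2)$ and let $\delta,p\in(0,1/2)$. There is a constant $c$, depending only on $q,\gamma,\rho$, such that the following holds with
\[
m=\delta^{-8H}\exp\big((c/\eps)^{2H}\big).
\]
\begin{enumerate}
\item[(a)] Algorithm \ref{alg} uses at most $e^{cm}+cm^2\log(K/p)$ episodes and returns an $m$-sparse policy. With probability at least $1-p$, this policy is $(\eps,\delta)$-perfect.
\item[(b)] Suppose that a matrix $\bar C\ge C$ with row sums at most $\rho$ is known. Then the sets $J_k$, of size at most $m$, can be fixed in advance, and the critic classes can be modified so that agent $k$ observes only $J_k$ during learning as well. The algorithm then uses at most $e^{cm}+cm^2\log(1/p)$ episodes, and for each $k$ the bound \eqref{eq:perfect} holds with probability at least $1-p$.
\end{enumerate}
\end{theorem}

For the infinite-horizon model, take $H=\lceil B\log(B/\eps)\rceil$ and $\delta=\eps/B$, and play uniformly from time $H$ on. The discounted rewards from time $H$ on sum to at most $\eps$, so the output in (a) is a $3\eps$-equilibrium. Its sparsity satisfies $\log m\le\eps^{-O(\log(1/\eps))}$ for every $K$.

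In (b), $J_k$ indexes the large entries in row $k$ of $\sum_{n\ge0}(\bar C/2\rho)^n$. In other words, the ball around $k$ is replaced by a personalized PageRank neighborhood. In (a), the agents have to find out whom to watch. This takes access to all trajectories during learning, and a search over sets of $m_0$ coordinates, whose cost is polynomial in $K$ with a large exponent.

The bound on $m$ is very large. The next theorem shows that its form is forced by the problem.

\begin{theorem}\label{thm:lower}
Let $q=2$, $\rho=12$, $H\ge6$, $\gamma\in(0,1)$ and $0<\eps\le\gamma^3/40$. Put $\ell=\lfloor\gamma^3/(40\eps)\rfloor$. Among models satisfying Assumption \ref{ass:dob}, and for any number $T$ of signals, the following hold.
\begin{enumerate}
\item[(a)] There is a model in which every $m$-sparse $(\eps,\eps^{3H})$-perfect policy has $\log_2m\ge\ell^{\lfloor H/2\rfloor-2}-1$.
\item[(b)] There is a model in which every $m$-sparse $\eps$-equilibrium has $\log_2m\ge\ell-1$.
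\item[(c)] For $K\ge6$, an algorithm that finds an $\eps$-equilibrium, sparse or not, with probability at least $1/2$ in every model needs at least $\log_2(K-5)-3$ episodes.
\end{enumerate}
\end{theorem}

For fixed $\gamma$, small $\eps$ and $\delta=\eps^{3H}$, the two theorems give $\log\log m=\Theta(H\log(1/\eps))$ for the worst-case sparsity. They also show that the sample complexity is $\Theta(\log K)$ when the other parameters are fixed. Since $\gamma$ is arbitrary, the lower bounds include the regime $\gamma\rho<1$ of \citet{AR21}.

\begin{remark}
To our knowledge, no sample bound subexponential in $K$ was known under Assumption \ref{ass:dob} alone. The closest results differ from ours as follows.
\begin{enumerate}
\item (Networks) The costs in \citet{Qu19}, \citet{Lin21} and \citet{Zhang23} grow with the size of a neighborhood, which here may contain all agents. \citet{Chakraborty26} do not fix a graph in advance. They recover one from the support of an influence matrix, and obtain small neighborhoods when that matrix is sparse.
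\item (Mean field) \citet{Yardim24} need approximate symmetry, and the subsampling method of \citet{Anand26} relies on mean-field structure. We use neither.
\item (Markov games) Tabular methods for coarse correlated equilibria \citep{Jin21,DGZ23} have sample complexity polynomial in the number of global states, here up to $q^K$. \citet{Wang23} and \citet{Cui23} avoid this by assuming a function class that represents the relevant Q-functions. We derive such a class from the dynamics. For games without states, query bounds logarithmic in $K$ are due to \citet{Goldberg16}.
\item (Methodology) A tree of no-regret learners is also used by \citet{Dagan24} and \citet{Peng24}, there to control swap regret. Our lower bound uses the principle that coarse correlated equilibria of zero-sum polymatrix games have Nash marginals \citep{Cai16}.
\item (Accuracy) Under their stronger hypotheses, the learning methods above have a far better dependence on $\eps$, and \citet{Zhang23} approach the entropy-regularized team optimum.
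\end{enumerate}
\end{remark}

\section{Conclusion}

A bound on the total influence on each agent is enough for self-interested NPG to learn a sparse equilibrium from logarithmically many episodes, provided that the agents have memory and a shared clock. Two quantitative questions remain. For plain $\eps$-equilibria we only know that the worst-case value of $\log m$ lies between $\Omega(1/\eps)$ and $\eps^{-O(H)}$. We also do not know whether the term $e^{cm}$ in the sample bound is necessary.

\newpage
\appendix

\section{Proof of Proposition \ref{prop:sparse}}\label{app:sparse}

\subsection{Preliminary Lemmas}

The first lemma is a weighted form of Dobrushin's oscillation estimate.

\begin{lemma}\label{lem:integrate}
Let $f'$ be obtained from $f$ by integrating coordinate $u$ against $p_u$, with all other arguments held fixed. If the weights are admissible, then $\norm{f'}\le\norm f$.
\end{lemma}
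\begin{proof}
We have $\osc_u(f')=0$. Changing a coordinate $u'\ne u$ changes the integrand by at most $\osc_{u'}(f)$, and the measure by at most $\osc_{u'}(p_u)$ in total variation. Hence
\[
\osc_{u'}(f')\le\osc_{u'}(f)+\osc_u(f)\osc_{u'}(p_u).
\]
Multiplying by $\Lambda_{u'}$ and summing gives $\norm{f'}\le\norm f+\osc_u(f)(\norm{p_u}-\Lambda_u)$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $Y_1,\dots,Y_n$ be centered functions of independent variables, with $\sum_u\osc_u(Y_i)^2\le S$ for each $i$. Then $\E\max_i|Y_i|\le\sqrt{S\log(2n)/2}$.
\end{lemma}
\begin{proof}
The bounded differences estimate gives $\E e^{zY_i}\le e^{z^2S/8}$ for all real $z$ \citep[Section 6.1]{BLM13}. By Jensen's inequality, $\E\max_i|Y_i|\le\log(2n)/z+zS/8$ for all $z>0$. Optimize over $z$.
\end{proof}

\subsection{Main Result}

We construct functions $f_D=f,f_{D-1},\dots,f_0=g$. The function $f_d$ depends on layers $1,\dots,d$ and on $n_d$ \emph{retained} arguments, namely $b$ and some coordinates of later layers. In particular $n_D=1$. Given $f_d$, set
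\[
\theta_d=\frac{\zeta^2}{D^2Wn_d\log q}.
\]
Retain the coordinates $u$ of layer $d$ with $\osc_u(f_d)>\theta_d$, and call the other coordinates of that layer \emph{light}. Define $f_{d-1}$ by integrating each light coordinate against its kernel.

The range remains in $[0,B]$, and $\norm{f_{d-1}}\le\norm{f_d}$ by Lemma \ref{lem:integrate}. The weights are at least one, so $\sum_u\osc_u(f_d)\le W$. Consequently
\begin{equation}\label{eq:count}
n_{d-1}\le n_d+W/\theta_d=n_d\,(1+D^2W^2\zeta^{-2}\log q),
\end{equation}
which gives the bound on the number of coordinates.

To bound the error, condition on the layers before $d$ and on the retained coordinates of layer $d$. The light coordinates are then independent with laws $p_u$. For each \emph{fixed} value of the $n_d$ arguments retained previously, $f_d-f_{d-1}$ is a centered function of the light coordinates, and its squared oscillations sum to at most $\theta_dW$. The realized value of these arguments may be correlated with the light coordinates, so we maximize over all of the at most $q^{n_d}$ values. Lemma \ref{lem:max} gives
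\[
\E\max_b|f_d(X,b)-f_{d-1}(X,b)|\le\sqrt{\theta_dW\log(2q^{n_d})/2}\le\sqrt{\theta_dWn_d\log q}=\zeta/D.
\]
Summing over $d$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Recall that $\alpha=\eps^2$ and $\lambda=4\rho\ge4$. Set
\begin{gather*}
T=\lceil8B^4\eps^{-2}\log q\rceil,\qquad\eta=\frac1B\sqrt{\frac{8\log q}{T}},\qquad M=T+\dots+T^H,\qquad W=4B\lambda^M,\\
\xi=\frac{\delta\eps\alpha^H}{4H},\qquad\zeta=\frac{\alpha\xi^2}{3B},\qquad m_0=\big\lceil(1+4H^2W^2\zeta^{-2}\log q)^{2H}\big\rceil.
\end{gather*}
Then $\eta B\le1$, there are $M\le2T^H$ nodes, and $2W_v\le W$ for each of them. Since $\zeta=\delta^2\eps^{4H+4}/(48BH^2)$, we have
\[
\log m_0\le8H\log(1/\delta)+O\big(HM+H^2\log(1/\eps)\big).
\]
Thus $Mm_0\le m$ for a suitable $c$. Each agent fits $M$ critics of at most $m_0$ coordinates each, so the output is $m$-sparse.

For $v=(i_0,\dots,i_t)$, let $Q_k^v(x,b)$ be the expected discounted return of agent $k$ from time $t$ under the output policy, when the signals begin with $v$, $x_t=x$ and $a_k(t)=b$. It is defined for every $x$ by running the kernels forward from $x$.

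\subsection{Influence of the Iterates}

\begin{lemma}\label{lem:admissible}
Whatever the sampled data, the weights \eqref{eq:weights} are admissible along every signal sequence, and $\norm{Q_k^v}\le W_v$ for all $k$ and $v$.
\end{lemma}
\begin{proof}
Initial states have constant kernels, of norm zero. Since $n(v_t)\ge n(v_{t-1})+1$, every coordinate at time $t$ has weight at most $\lambda^{n(v_t)}$. The kernel of $s_k(t+1)$ therefore has norm at most $2\lambda^{n(v_t)}\sum_jC_{kj}\le\lambda^{n(v_t)+1}$.

Next consider the action kernel at $v=(w,i)$. The weights on $x_t$ depend only on $w$, so all children of $w$ use the same norm. The softmax map is $1$-Lipschitz from the supremum norm to total variation. The numbers $n^+(w,i')$ with $i'<i$ are distinct and smaller than $n(v)$. Hence, by \eqref{eq:class},
\[
\norm{\pi_k^v}\le\eta\sum_{i'<i}2B\lambda^{n^+(w,i')}\le4\lambda^{n(v)-1}\le\lambda^{n(v)}.
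\]
This proves admissibility.

Now fix a full signal sequence extending $v$. As a function of the trajectory, the return of agent $k$ from time $t$ has norm at most $\sum_{\tau\ge t}\gamma^{\tau-t}\,2\lambda^{n(v_\tau)}\le W_v$. Integrate out, in reverse order, all coordinates after $x_t$ except $a_k(t)$. By Lemma \ref{lem:integrate}, the resulting function of $(x_t,b)$ has norm at most $W_v$. The function $Q_k^v$ is the average of these functions over the extensions of $v$, so it obeys the same bound.
\end{proof}

\subsection{Bias and Statistical Error}

Let $e_k^v(x)=\max_b|\widehat Q_k^v(x,b)-Q_k^v(x,b)|$. The $[0,B]$-valued functions of $b$ and of at most $m_0$ coordinates have a $\zeta/8$-net in the supremum norm, of size at most
\[
\mathcal N=(2HK)^{m_0}(9B/\zeta)^{q^{m_0+1}}.
\]
Take $N=\lceil2B^2\zeta^{-2}\log(2\mathcal NKM/p)\rceil$. Since $\zeta^{-2}\le m_0$, the total number of episodes satisfies $MN\le e^{cm}+cm^2\log(K/p)$, after increasing $c$ if necessary.

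\begin{lemma}\label{lem:regression}
For each $k$ and $v$, with probability at least $1-p/(KM)$ over the data, $\E[e_k^v(x_t)\,|\,v]\le\xi$. Here the expectation is over a fresh episode whose signals begin with $v$.
\end{lemma}
\begin{proof}
Condition on everything that precedes the $N$ episodes at $v$. All rules used in these episodes are then fixed, and they are never changed later. The episodes are therefore i.i.d., and the response has conditional mean $Q_k^v(x_t,a_k(t))$.

By Lemma \ref{lem:admissible} and Proposition \ref{prop:sparse}, some $g\in\F_k^v$ satisfies $\E\max_b|g-Q_k^v|\le\zeta$. Hence $\E(g-Q_k^v)^2\le B\zeta$ under the sampling distribution.

The squared loss lies in $[0,B^2]$. By Hoeffding's inequality, empirical and expected losses differ by at most $B\zeta/2$ on the whole net, except with probability $2\mathcal Ne^{-N\zeta^2/(2B^2)}\le p/(KM)$. Moving to the nearest point of the net changes a loss by at most $B\zeta/4$. So the two losses differ by at most $B\zeta$ on all of $\F_k^v$, and
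\[
\E(\widehat Q_k^v-Q_k^v)^2\le\E(g-Q_k^v)^2+2B\zeta\le3B\zeta.
\]
Every action has conditional probability at least $\alpha$, which gives $\E[e_k^v(x_t)^2\,|\,v]\le3B\zeta/\alpha=\xi^2$.
\end{proof}

\subsection{Proof of Part (a)}

Fix $k$, and suppose that the conclusion of Lemma \ref{lem:regression} holds for $k$ at every node. Consider a history $h_t$ with signals $w$ and trajectory $x$, and write
\[
\bar Q(h_t,b)=\frac1T\sum_iQ_k^{(w,i)}(x,b),\qquad\bar e(h_t)=\frac1T\sum_ie_k^{(w,i)}(x).
\]
Note that $V_k^\pi(h_t)=\frac1T\sum_i\langle\pi_k^{(w,i)}(\cdot|x),Q_k^{(w,i)}(x,\cdot)\rangle$.

For fixed $x$, the softmax terms in Algorithm \ref{alg} are the exponential weights iterates for the payoff vectors $\widehat Q_k^{(w,i)}(x,\cdot)\in[0,B]^{\A_k}$. Their total regret is at most $\eta^{-1}\log q+\eta TB^2/8$ \citep[Theorem 2.2]{CBL06}, which is at most $T\eps/(4B)$. The floor $\alpha$ costs at most $q\alpha B\le\eps/(4B)$ per iterate. Replacing the critics by the true Q-functions yields, for every history and every action,
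\begin{equation}\label{eq:onestep}
\bar Q(h_t,b)-V_k^\pi(h_t)\le\frac{\eps}{2B}+2\bar e(h_t).
\end{equation}

Let $\E'$ denote expectation under a deviation $\pi'_k$. Given $h_\tau$, the deviating action is independent of $i_\tau$ and of the other actions. Telescoping $V_k^\pi$ along the trajectory gives
\[
V_k^{\pi'_k,\pi_{-k}}(h_t)-V_k^\pi(h_t)=\sum_{\tau=t}^{H-1}\gamma^{\tau-t}\,\E'\big[\bar Q(h_\tau,a_k(\tau))-V_k^\pi(h_\tau)\,\big|\,h_t\big].
\]
Only one agent deviates. Hence, given $h_t$, the law of $h_\tau$ under the deviation has density at most $\alpha^{-H}$ with respect to its law under $\pi$. By \eqref{eq:onestep},
\[
\Gain_k(h_t)\le\frac\eps2+2\alpha^{-H}\sum_{\tau=t}^{H-1}\E[\bar e(h_\tau)\,|\,h_t].
\]
The last term is nonnegative and has mean at most $2\alpha^{-H}H\xi=\delta\eps/2$. Markov's inequality gives \eqref{eq:perfect}. A union bound over the $KM$ regressions finishes the proof. \qed

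\subsection{Proof of Part (b)}

Let $G=\sum_{n\ge0}(\bar C/2\rho)^n$, with rows $G_k$. Then $G_{kk}\ge1$, $\sum_jG_{kj}\le2$, and $\bar CG\le2\rho G$ entrywise. Put $J_k=\{j:G_{kj}>1/m_0\}$, so that $k\in J_k$ and $|J_k|\le2m_0\le m$. Let $j(u)$ be the agent to which coordinate $u$ belongs, and replace the influence norm by the vector
\[
\norm f_*=\sum_u\Lambda_u\osc_u(f)\,G_{j(u)}\in\mathbb R^K.
\]
In the definition of $\F_k^v$, allow only coordinates of agents in $J_k$, and replace \eqref{eq:class} by $\norm f_*\le W_vG_k$. Admissibility now means $\norm{p_u}_*\le\Lambda_uG_{j(u)}$.

The proofs of Lemmas \ref{lem:integrate} and \ref{lem:admissible} apply entrywise and give $\norm{Q_k^v}_*\le W_vG_k$. The only new estimate is for the state kernel, where $2\lambda^{n(v_t)}\sum_j\bar C_{kj}G_j\le4\rho\lambda^{n(v_t)}G_k=\lambda^{n(v_t)+1}G_k$.

Apply the construction of Appendix \ref{app:sparse} to $Q_k^v$. Every $f_d$ satisfies $\norm{f_d}_*\le W_vG_k$. Summing the entries gives $\sum_u\osc_u(f_d)\le2W_v\le W$, which is all that the size and error bounds require. Taking the entry $j(u)$ gives $\osc_u(f_d)\le WG_{kj(u)}$. A retained coordinate has $\osc_u(f_d)>\theta_d\ge W/m_0$ by \eqref{eq:count}, so it belongs to an agent in $J_k$. Hence $g$ lies in the modified class.

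The net now has size at most $(4Hm_0)^{m_0}(9B/\zeta)^{q^{m_0+1}}$. Lemma \ref{lem:admissible} holds for all data, so the guarantee of agent $k$ requires only its own $M$ regressions to succeed. Both occurrences of $K$ in $N$ can therefore be removed, and the rest of the proof is unchanged. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Throughout, $\eps'=\eps/\gamma^3$, so that $1\le\ell\le1/(40\eps')$.

\subsection{Scripted Games}

A \emph{scripted game} has \emph{inputs}, which are independent uniform bits, and \emph{players}. Each player makes one move in $\{\pm1\}$ at a prescribed time $\tau\le H-4$. Its payoff $\varphi\in[0,1]$ is a function of at most seven bits, each of which is an input or a move made no later than time $\tau+1$.

Such a game is realized by a model with binary states and actions, as follows.
\begin{itemize}
\item Each input is an agent whose state never changes.
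\item Timer $0$ starts in state $1$ and then stays in state $0$. Timer $t+1$ starts in state $0$ and copies timer $t$. Thus timer $t$ is in state $1$ exactly at time $t$.
\item Each player has a recorder agent, which copies the player's action when timer $\tau$ is on, and otherwise keeps its state.
\item A player starts in state $0$. When timer $\tau+2$ is on, its next state is $1$ with probability $\varphi$, computed from inputs and recorders. At other times its next state is $0$. Its reward equals its state, and all other agents have reward zero.
\end{itemize}
Every transition depends on at most eight agents, so Assumption \ref{ass:dob} holds. The value of a player at time $\tau$ is $\gamma^3$ times its expected payoff.

We will use a telescoping identity. If $Z_0=\sigma\in\{\pm1\}$ and $Z_{\ell+1}=0$, then
\begin{equation}\label{eq:chain}
\sum_{i=1}^\ell(\sigma-Z_i)(Z_{i-1}-Z_{i+1})=\sigma(\sigma+Z_1-Z_\ell)-\sigma Z_1=1-\sigma Z_\ell.
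\end{equation}

\subsection{Wires}

We assign integer positions to bits. A \emph{wire of order $n$ starting at time $t$} is a group of players attached to a source $\sigma\in\{\pm1\}$, which is an input or a move made before time $t$. It has an output player $o$, who moves at time $t$ and sits at distance $\ell^n$ from the source, on a prescribed side. We use the same letter for a player and its move.

A wire of order $0$ consists of $o$ alone, with payoff $\one\{o=\sigma\}$. A wire of order $n\ge1$ has the following parts.
\begin{itemize}
\item Players $Z_1,\dots,Z_\ell$ move at time $t+1$, and $Z_i$ sits at distance $i\ell^{n-1}$ from the source. Put $Z_0=\sigma$ and $Z_{\ell+1}=0$.
\item For each $i$, a wire of order $n-1$ starting at time $t+2$ leads from $Z_{i-1}$ to the position of $Z_i$. Call its output $L_i$. For $i<\ell$, another such wire leads there from $Z_{i+1}$, with output $L_i'$. Put $L'_\ell=0$.
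\item The payoff of $Z_i$ is $\frac12+\frac14Z_i(L_i-L'_i)$.
\item The output $o$ sits at the position of $Z_\ell$ and has payoff $\one\{o=Z_\ell\}$.
\end{itemize}
By induction, the wire has at most $(4\ell)^n$ players. All of them sit between the source and the output, and move by time $t+2n$. Only the players in wires of order $0$ read a bit at another position, and that position is adjacent.

The players $Z_i$ multiply the range by $\ell$ but let the error grow to a constant. The output, who has to predict $Z_\ell$ one step ahead, reduces the error to $O(\eps)$ again. To make this precise, say that a player $k$ with move time $\tau$ \emph{fails} if $\Gain_k(h_\tau)>\eps$.

\begin{lemma}\label{lem:wire}
Suppose that the policy always gives every action probability at least $\alpha$. Consider a wire of order $n$ starting at time $t$, and let $F$ be the number of its players that fail. For every history $h_t$ of positive probability,
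\[
\Pp(o\ne\sigma\,|\,h_t)\le2\eps'+(8/\alpha^2)^n\,\E[F\,|\,h_t].
\]
\end{lemma}
\begin{proof}
Let $k$ be one of $o,Z_1,\dots,Z_\ell$, and let $\tau$ be its move time. Write $\E'$ for expectation when $k$ deviates by playing $\sigma$, which it can read from $h_\tau$. Then
\begin{equation}\label{eq:dev}
\E'[\varphi\,|\,h_\tau]-\E[\varphi\,|\,h_\tau]\le\eps'+\one\{k\text{ fails}\}.
\end{equation}
Given $h_\tau$, the law of $h_{\tau+1}$ under the deviation is at most $\alpha^{-1}$ times its original law. Given $h_{\tau+1}$, the moves of the other players at time $\tau+1$ have the same law in both cases.

For $n=0$ the claim follows from \eqref{eq:dev}. Let $n\ge1$, put $\kappa=(8/\alpha^2)^{n-1}$, and let $F_i$ count the failures among $Z_i$ and the players of its incoming wires.

\emph{The chain.} Condition on $h_{t+1}$. By the induction hypothesis, an incoming wire of $Z_i$ with failure count $\widetilde F$ errs with probability at most $2\eps'+\kappa\alpha^{-1}\E[\widetilde F\,|\,h_{t+1}]$, whether or not $Z_i$ deviates. Each such error changes the payoff by at most $1/2$. The deviation does not affect the law of $Z_{i-1}$ and $Z_{i+1}$. Therefore \eqref{eq:dev} gives
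\[
\tfrac14\E\big[(\sigma-Z_i)(Z_{i-1}-Z_{i+1})\,\big|\,h_{t+1}\big]\le5\eps'+\kappa\alpha^{-1}\E[F_i\,|\,h_{t+1}].
\]
Sum over $i$, and use \eqref{eq:chain} together with $10\ell\eps'\le1/4$. This yields
\[
\chi(h_{t+1}):=\Pp(Z_\ell\ne\sigma\,|\,h_{t+1})\le\tfrac14+Y(h_{t+1}),\qquad Y(h_{t+1}):=2\kappa\alpha^{-1}\sum_i\E[F_i\,|\,h_{t+1}].
\]

\emph{The output.} Condition on $h_t$. Couple the next history $h_{t+1}$ with the history $h'_{t+1}$ obtained when $o$ deviates, using the same signal and the same actions of the other agents. The coupling can be chosen so that the two histories coincide when $o=\sigma$. The left side of \eqref{eq:dev} then equals
\[
\E\big[\one\{o\ne\sigma\}\big(1-\chi(h'_{t+1})-\chi(h_{t+1})\big)\,\big|\,h_t\big]
\ge\tfrac12\Pp(o\ne\sigma\,|\,h_t)-2\alpha^{-1}\E[Y(h_{t+1})\,|\,h_t].
\]
Hence $\Pp(o\ne\sigma\,|\,h_t)\le2\eps'+2\cdot\one\{o\text{ fails}\}+8\kappa\alpha^{-2}\sum_i\E[F_i\,|\,h_t]$, which proves the claim.
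\end{proof}

\subsection{Main Result}

\paragraph{Part (a).}
Let $n=\lfloor H/2\rfloor-2$ and $d=\ell^n$. Take a wire of order $n$ starting at time $0$, from position $0$ to position $d$. Its last moves are made at time $2n\le H-4$. The output of a single wire could simply watch the source, so we shuffle many wires at random.

The inputs are an address $\omega\in\{0,1\}^d$ and data bits $y_z\in\{\pm1\}$, $z\in\{0,1\}^d$. For every player $k$ of the wire and every label $z$, create a player $(k,z)$. Write $\omega_{\le j}=(\omega_1,\dots,\omega_j,0,\dots,0)$. Given $\omega$, \emph{copy $z$} of the wire has source $y_z$ and players $(k,z\oplus\omega_{\le j})$, where $j$ is the position of $k$. Payoffs are computed within copies. Reading a bit at an adjacent position now means reading one address bit and two candidate bits, so this is a scripted game. The output player $(o,z)$ belongs to the copy with source $y_{z\oplus\omega}$.

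Consider an $(\eps,\eps^{3H})$-perfect policy, so that $\alpha=\eps^2$. The address is part of $h_0$, so Lemma \ref{lem:wire} applies to each copy. For every $\omega$ the copies partition the players, and each player fails with probability at most $\eps^{3H}$. Averaging over copies gives
\[
2^{-d}\sum_z\Pp\big((o,z)\ne y_{z\oplus\omega}\big)\le2\eps'+(32\ell/\eps^4)^n\eps^{3H}\le2\eps'+\eps^{3H-5n}\le\tfrac14.
\]
Now suppose that the policy is $m$-sparse. With probability at least $1-m2^{-d}$, player $(o,z)$ does not watch the input $y_{z\oplus\omega}$. It moves at time $0$, so for each such $\omega$ its move is independent of that input. Its error probability is therefore at least $\frac12(1-m2^{-d})$, and it follows that $m\ge2^{d-1}$.

\paragraph{Part (b).}
Use a single chain instead of the wire. Player $Z_i$ sits at position $i$, moves at time $0$, and has payoff $\frac12+\frac14Z_i(Z_{i-1}-Z_{i+1})$. Shuffle it as above, with $d=\ell$. Each payoff then depends on at most seven bits. In an $\eps$-equilibrium, a player gains at most $\eps'$ in expected payoff by playing the source of its copy. Summing over all $\ell2^\ell$ players and using \eqref{eq:chain}, we get
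\[
2^{-\ell}\sum_z\Pp\big((Z_\ell,z)\ne y_{z\oplus\omega}\big)\le2\ell\eps'\le\tfrac14.
\]
As in part (a), this forces $m\ge2^{\ell-1}$.

\paragraph{Part (c).}
Take inputs $y_1,\dots,y_{K-5}$ and one player $o$, with its recorder and three timers. The player moves at time $0$ and has payoff $\one\{o=y_j\}$ for an unknown $j$. An $\eps$-equilibrium satisfies $\E[oy_j]\ge1/2$. By Bessel's inequality, a given policy does so for at most four values of $j$.

Fix the randomness of the algorithm and the inputs of its $N$ episodes. Its output is then determined by the $N$ observed payoffs, so it takes at most $2^N$ values as $j$ varies. For uniform $j$, the success probability is thus at most $4\cdot2^N/(K-5)$. This is at least $1/2$ only if $N\ge\log_2(K-5)-3$. \qed

\section{Proof of Proposition \ref{prop:obstacles}}

\paragraph{Part (a).}
Let actions lie in $\{\pm1\}$, and fix a hidden vector $a^\star\in\{\pm1\}^K$. Every agent starts in state $0$ and receives its state as reward. Its next state is $1$ with probability $(2\langle a^\star,a\rangle/K-1)_+$, and $0$ otherwise. The row sums of $C$ are at most $4$, and playing $a^\star$ earns reward $1$ at all times $t\ge1$.

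Draw $a^\star$ uniformly, and consider $N$ learning episodes followed by one episode of the output policy. All states are zero until some joint action has $\langle a^\star,a\rangle>K/2$. The actions chosen in response to all-zero states are independent of $a^\star$. By Hoeffding's inequality, a positive reward therefore appears with probability at most $(N+1)He^{-K/8}$. Attaining half of the optimal value requires this probability to be at least $1/2$.

\paragraph{Part (b).}
Binary $(3,6)$-regular low-density parity-check codes with linear minimum distance exist \citep{Gallager63}. Transposing the parity-check matrix gives a constant $c_1>0$ and, for arbitrarily large $n$, a matrix $\Gamma\in\mathbb F_2^{2n\times n}$ with three ones per row, in which any set of at most $c_1n$ rows is linearly independent.

Take $3n+1$ agents holding uniform initial bits $z\in\mathbb F_2$, $y\in\mathbb F_2^n$ and $w\in\mathbb F_2^{2n}$. In one step, $w$ becomes $\Gamma y+zw$, while $z$ and $y$ become zero. With $\operatorname{dist}$ denoting Hamming distance, define
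\[
\psi(w)=\min\big\{1,\;5\operatorname{dist}(w,\Gamma\mathbb F_2^n)/n\big\}.
\]
Add timers $0$ and $1$ as in Appendix \ref{app:lower}, and one player whose reward equals its state. The player's state is $0$ except possibly at time $2$. At that time it is $1$ with probability $\psi(w(1))$ if the player chose action $1$ at time $1$, and with probability $1-\psi(w(1))$ otherwise. All row sums of $C$ are at most $2n\cdot5/n+2=12$, and $K=3n+4$.

If $z=0$, then $\psi(w(1))=0$. If $z=1$, then $w(1)$ is uniform. The binary entropy of $0.1$ is less than $0.47$, so at most $2^n2^{0.94n}$ words lie within distance $n/5$ of $\Gamma\mathbb F_2^n$. Hence $\psi(w(1))=z$ with probability $1-o(1)$, and a deviation that plays $z$ earns $\gamma^2(1-o(1))$.

On the other hand, any $c_1n$ coordinates of $w(1)$ are uniform for both values of $z$, and all other states at time $1$ are constant. The action of a memoryless player that watches at most $c_1n$ agents is therefore independent of $z$, and earns at most $\gamma^2(1/2+o(1))$. For large $n$, the gain from deviating exceeds $\gamma^2/3$. We may take $c_0=c_1/4$. \qed

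\end{document}
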